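# Learning Overcomplete Analysis Operators at Every Cosparsity Level: Probability Analysis and Polynomial-Time Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for learning an overcomplete analysis operator are commonly tested on a random $K\times D$ operator, using signals annihilated by nearly $D$ of its rows. Their published guarantees concern local optimality or the decrease of an objective. We give a polynomial-time algorithm that recovers such an operator exactly, for every cosparsity $1\le\ell\le D-1$ and any polynomial number $K\ge(1+\delta)D$ of rows. It still succeeds when $N$ cosparse signals are hidden among $N^2/\mathrm{poly}(D)$ uniformly distributed outliers. The case $\ell=D-1$ reconstructs a random projective hyperplane arrangement from a sample of its vertices. Our starting point is the analysis of Dual Principal Component Pursuit by Zhu et al. (2018), in which the points on a hyperplane determine its normal while the other points cancel. Here the other points are neither spherical nor isotropic, and we construct a polynomial kernel under which they nevertheless cancel to any prescribed inverse-polynomial accuracy.

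## 1. Introduction

A signal $x\in\mathbb R^D$ is *$\ell$-cosparse* for an *analysis operator* $\Omega\in\mathbb R^{K\times D}$ if $\Omega x$ has $\ell$ zero entries (Nam et al., 2013). Learning $\Omega$ from examples is the analysis counterpart of dictionary learning. The regime of main interest has $K>D$ and $\ell$ close to $D$. The signals then lie in exponentially many low-dimensional subspaces, and a polynomial sample almost never visits one twice.

We use the standard synthetic model, as in Sandbichler and Schnass (2017), and add outliers. Fix $\delta\in(0,1)$ and an integer $\kappa\ge2$, and assume
$$(1+\delta)D\le K\le D^\kappa,\qquad 1\le \ell\le D-1 .$$
The rows $\omega_j$ of $\Omega$ are independent standard Gaussian vectors, and $b_j=\omega_j/\|\omega_j\|$. A signal is generated by choosing a uniform $\ell$-subset $\Lambda\subset[K]$ and then a uniform vector of length $\sqrt D$ in $\ker\Omega_\Lambda$. Let $\mu$ be its law given $\Omega$.

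We observe $n$ points, independent given $\Omega$. Each comes from $\mu$ with unknown probability $\alpha$, and is otherwise uniform on the sphere of radius $\sqrt D$. The task is to find $b_1,\dots,b_K$ up to signs and order.

### 1.1 Related Work

**Analysis operator learning.** Ophir et al. (2011) search for the rows one at a time, as vectors orthogonal to many signals. Analysis K-SVD (Rubinstein et al., 2013) and Analysis SimCO (Dong et al., 2016) alternate between estimating the sets $\Lambda$ and updating the operator. Yaghoobi et al. (2013) derive local optimality conditions for an $\ell_1$ objective over tight frames. Sandbichler and Schnass (2017) prove monotonicity and describe the stationary points of four algorithms, which they test on the model above with $D=64$, $K=128$ and $\ell\in\{55,60\}$. We know of no published global polynomial-time guarantee in this regime.

**Dictionary learning.** For $K=D$ one can invert the operator, and exact recovery is known under independent sparse coefficients (Spielman et al., 2012; Sun et al., 2017). Overcomplete results such as Barak et al. (2015) assume sparse synthesis coefficients. Here $\Omega x$ has $K-\ell$ nonzero entries and satisfies $K-D$ linear relations.

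**Mixtures of hyperplanes.** The case $\ell=1$ is a mixture of $K$ hyperplanes. For arbitrary separated normals, Chen et al. (2020) give a subexponential algorithm and Diakonikolas and Kane (2020) a quasi-polynomial one. For random normals, tensor decomposition applies. For general $\ell$, however, $\mu$ has $\binom K\ell$ components, so even a running time polynomial in the number of components would not suffice.

**Dual Principal Component Pursuit (DPCP).** DPCP finds a hyperplane through its normal vector (Tsakiris and Vidal, 2015). Zhu et al. (2018) split its Riemannian subgradient into an inlier term, bounded below by a permeance statistic, and an outlier term, which cancels down to the square root of the number of outliers. They then obtain linear convergence with geometrically decreasing steps. We follow this plan.

**Other borrowed ideas.** Rounding a tensor by spectral truncation and Gaussian contraction comes from Ma et al. (2016) and Schramm and Steurer (2017). Deducing near-Gaussianity from the inner product of two independent samples goes back at least to Diaconis and Freedman (1984). The matrix $B^{-2}$ of Section 4.2 is analogous to the formulas for expected projections in Dereziński et al. (2020). To exclude false rows we use a theorem of Brakensiek et al. (2023).

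### 1.2 Main Contribution and Outline

Our main result, Theorem 5, recovers all rows exactly in polynomial time whenever $\alpha^2n\ge D^{C}$, where $C=C(\delta,\kappa)$. In terms of the expected numbers $N$ of signals and $M$ of outliers, the condition is $N+M\le N^2/D^C$.

- *Theory.* Each row is the normal of a hyperplane containing a fraction $\ell/K$ of the signals. Section 2 constructs a kernel to which these signals contribute an explicit first-order term, while the remaining signals contribute almost nothing. The bounds are uniform in $\ell$, including the range where $\Omega_\Lambda$ is badly conditioned.

- *Algorithms.* Section 3 combines a spectral initialization with a linearly convergent projected gradient method. The initialization uses only moments, so it also tolerates Gaussian noise of polynomial size, in which case it returns a list of candidates.

| Work | Setting | Guarantee |
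|---|---|---|
| Yaghoobi et al. (2013) | tight frames | local optimality conditions |
| Sandbichler and Schnass (2017) | general | monotone objective |
| Sun et al. (2017) | $K=D$, independent coefficients | exact, polynomial time |
| Diakonikolas and Kane (2020) | $\ell=1$, separated rows | quasi-polynomial time |
| Theorem 5 | random rows, polynomial $K$, every $\ell$, outliers | exact, polynomial time |

The exponent $C$ is very large, and we make no claim of practical efficiency. We count exact real arithmetic operations, and allow Gaussian sampling and symmetric eigendecomposition, the latter at cubic cost.

### 1.3 Notation

Throughout, $D$ is sufficiently large and
$$p=\ell/K,\quad r=D-\ell,\quad L=D^{1/5},\quad t=1260\kappa,\quad a=2t-1 .$$
Thus $D^{-\kappa}\le p\le1/(1+\delta)$. Constants in $O(\cdot)$ and $\lesssim$ depend only on $\delta$ and $\kappa$. We write $X\prec Y$ if, for all $\epsilon,A>0$ and large $D$, $\mathbb P(X>D^\epsilon Y)\le D^{-A}$. An event is *overwhelmingly likely* if it fails with probability $D^{-\omega(1)}$.

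A *form* is a homogeneous polynomial. We identify a form $F$ of degree $k$ with the symmetric tensor satisfying $F(w)=\langle F,w^{\otimes k}\rangle$, and write $\|F\|$ for its Frobenius norm. Then $\|FG\|\le\|F\|\|G\|$ and $\|\partial_eF\|\le k\|e\|\|F\|$. Vectors are identified with linear forms, so $u^k=u^{\otimes k}$. For matrices, $\|\cdot\|$ is the operator norm.

The *inliers* of row $j$ are the signals with $j\in\Lambda$. Let $\mu_j^{\rm in}$ and $\mu_j^{\rm out}$ be $\mu$ conditioned on $j\in\Lambda$ and on $j\notin\Lambda$. The corresponding second-moment matrices are $\Sigma$, $\Sigma_j^{\rm in}$ and $\Sigma_j^{\rm out}$, each of trace $D$.

## 2. Identifiability Analysis

We use two facts repeatedly. The measure $\mu_j^{\rm out}$ depends only on the other rows, so it is independent of $b_j$. Also, $\mu=p\mu_j^{\rm in}+(1-p)\mu_j^{\rm out}$ and $\Sigma_j^{\rm in}b_j=0$, so
$$\Sigma b_j=(1-p)\Sigma_j^{\rm out}b_j .\tag{1}$$

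### 2.1 Geometry near a Row

Call $\widehat\Sigma\succeq0$ *admissible* if $\|\widehat\Sigma-\Sigma\|_F\le1/D$. Given such a matrix, put
$$H=\widehat\Sigma+\frac{I}{\log D},\quad S=H^{-1/2}\widehat\Sigma H^{-1/2},\quad S_p=\frac{S}{1-p},\quad y=H^{-1/2}x,\quad u_j=\frac{H^{1/2}b_j}{\|H^{1/2}b_j\|}.$$
Then $0\preceq S\preceq I$, and the inliers of row $j$ satisfy $\langle u_j,y\rangle=0$.

Let $E(z)=\exp(\langle z,y\rangle-z^\top S_pz/2)$. Write $E_m(u)$ for the degree-$m$ part of $E(u)$, and $E_{i,k}(u,w)$ for the part of $E(u+w)$ of degree $i$ in $u$ and $k$ in $w$. Define
$$f(\sigma)=\sum_{m=0}^af_m\sigma^m=\frac{\int_\sigma^1(1-s^2)^{t-1}\,ds}{\int_0^1(1-s^2)^{t-1}\,ds}.$$
This polynomial is $1$ plus an odd polynomial, and it vanishes to order $t$ at $1$. Our kernel is
$$\mathcal K_y(u,w)=\langle u,y\rangle\langle w,y\rangle\sum_{m=0}^a f_m\,m!\,(u^\top S_pw)^{a-m}E_m(u)E_m(w).\tag{2}$$
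It is symmetric, homogeneous of degree $a+1$ in each of $u$ and $w$, and of degree $4t$ in $y$. The first part of the next lemma handles the inliers, and the second handles the other signals.

**Lemma 1.** (i) If $\langle u,y\rangle=0$, then $\mathcal K_y(u,\cdot)=0$, and the derivative of $\mathcal K_y$ in $u$ along $e$ is $\langle e,y\rangle\langle w,y\rangle(u^\top S_pw)^a$.

(ii) $\mathcal K_y$ is a linear combination, with coefficients depending only on $t$, of terms
$$(u^\top S_pu)^{m_1}(u^\top S_pw)^{m_2}(w^\top S_pw)^{m_3}E_{i,k}(u,w),\qquad m_3\le1,\quad i\ge t-2,\quad k\le i+2 .$$

*Proof.* If $\langle u,y\rangle=0$, then $E_m(u)=0$ for odd $m$. Only $m=0$ survives in the sum in (2), which gives (i).

Since $E(u)E(w)=e^{u^\top S_pw}E(u+w)$, that sum equals
$$\sum_{i=t}^a f^{(i)}(1)\,(u^\top S_pw)^{a-i}E_{i,i}.$$
Since $\nabla E(z)=(y-S_pz)E(z)$,
$$\langle u,y\rangle E_{i,k}=(i+1)E_{i+1,k}+(u^\top S_pu)E_{i-1,k}+(u^\top S_pw)E_{i,k-1}.$$
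Applying this identity and its counterpart for $w$ gives (ii). ∎

The form $w^\top Sw$ can have norm of order $\sqrt D$, which is too large for our estimates. We therefore add a variable $w_0$ and work modulo
$$q(w_0,w)=w^\top Sw-L^2w_0^2 .$$
Let $V$ be the space of forms of degree $a+1$ in $(w_0,w)$ that are orthogonal to all multiples of $q$, and let $P_V$ be the projection onto $V$. Put $\iota(u)=(\sqrt{u^\top Su}/L,\,u)$. Since $q(\iota(u))=0$, we have $\iota(u)^{a+1}\in V$.

Our analogues of the permeance and outlier statistics of Zhu et al. are
$$c_j=\min_{e\perp b_j,\ \|e\|=1}e^\top\Sigma_j^{\rm in}e,$$
$$\eta_j=\big\|P_V\mathbb E_{\mu_j^{\rm out}}\mathcal K_y(u_j,\cdot)\big\|+\max_{\|e\|=1}\big\|P_V\mathbb E_{\mu_j^{\rm out}}\partial_e\mathcal K_y(u_j,\cdot)\big\|,$$
where $\partial_e$ acts on the first argument.

### 2.2 Local and Global Identifiability

Define a symmetric operator $\mathcal M$ on forms of degree $a+1$ by
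$$\langle(u_0,u)^{a+1},\mathcal M(w_0,w)^{a+1}\rangle=\mathbb E_\mu\mathcal K_y(u,w).$$
Let $\widehat{\mathcal M}$ be a symmetric operator on $V$ within $D^{-61\kappa}$ of $P_V\mathcal MP_V$ in operator norm. Let $\Pi$ project onto the span of its eigenvectors in $V$ whose eigenvalues have magnitude at most $D^{-30\kappa}$. Finally, put $v_j=(0,Su_j/\|Su_j\|)$ and $\nu=D^{-18\kappa}$.

**Theorem 1.** Suppose $u_j^\top Su_j\ge1/2$, $c_j\ge D^{-10\kappa}$ and $\eta_j\le D^{-61\kappa}$. Then
$$\|(I-\Pi)\,\iota(u_j)^{a+1}\|\le\nu,\qquad \|\Pi(v_j^a\cdot(0,e))\|\le\nu\|e\|\quad\text{for all }e\perp u_j .$$

Thus the range of $\Pi$ nearly contains the power associated with row $j$ and nearly excludes its first-order perturbations. The proof is in Section 4.1. The next theorem, proved in Section 4.2, verifies the hypotheses in the random model.

**Theorem 2.** With probability $1-O(D^{-1/8})$ over $\Omega$, for every $j$ and every admissible $\widehat\Sigma$,
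$$u_j^\top Su_j\ge1-O(1/\log D),\qquad c_j\ge D^{-10\kappa},\qquad\eta_j\le D^{-61\kappa}.$$

These statements are local. The following lemma, proved in Section 4.3, separates the rows from all other vectors.

**Lemma 2.** Almost surely, $\mu(b_j^\perp)\ge p$ for every $j$, whereas $\mu(b^\perp)\le p^2+Dp^{D/2}$ for every unit vector $b\notin\{\pm b_1,\dots,\pm b_K\}$.

### 2.3 Comparison with Existing Results

In the random model of Zhu et al., points off the hyperplane are uniform on the sphere. Their tangential contribution has mean zero and disappears as the sample grows. Here the signals off $b_j^\perp$ all share the other $K-1$ rows, which creates a bias that more data cannot remove.

Indeed, the joint law of two signals described in Appendix A.1 gives
$$\mathbb E\|\Sigma-I\|_F^2=D^2\,\mathbb E\frac1{D-|\Lambda\cap\Lambda'|}-D\ \ge\ p\ell .$$
For $K=2D$ and $\ell=D-1$, the eigenvalues of $\Sigma$ therefore differ from $1$ by at least a constant in mean square. Theorem 2 shows that the kernel (2) removes the bias nonetheless. Its proof does not approximate the projection onto $\ker\Omega_\Lambda$ by a power series in $\Omega_\Lambda^\top\Omega_\Lambda$, which is why it reaches $\ell=D-1$.

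## 3. Polynomial-Time Algorithms

### 3.1 Projected Gradient Method on a Shrinking Slab

A thin slab around a good estimate of $b_j^\perp$ contains all inliers of row $j$ and very few other signals. It may contain many more spherical outliers, but their tangential gradient cancels.

> **Algorithm 1.** Input: the data, a unit vector $b$, and a guess $\widehat\alpha$.
>
> 1. Set $\varepsilon=\varepsilon_0:=D^{-17\kappa}$.
> 2. While $\varepsilon>1/(nKD^2)$, compute
> $$G=\frac1n\sum_{i:\,|\langle b,x_i\rangle|\le\sqrt D\varepsilon}\langle b,x_i\rangle(I-bb^\top)x_i,$$
> replace $b$ by the normalization of $b-G/(2\widehat\alpha pD)$, and multiply $\varepsilon$ by $1-D^{-12\kappa}/2$.
> 3. If the points with $|\langle b,x_i\rangle|\le\sqrt D\varepsilon$ span a hyperplane, return its unit normal.

**Theorem 3.** Suppose $\alpha^2n\ge D^{40\kappa}$. With probability $1-O(1/D)$, simultaneously for all $j$, all $\widehat\alpha\in[\alpha/2,2\alpha]$ and all starting points within $\varepsilon_0$ of $\pm b_j$, Algorithm 1 returns $\pm b_j$.

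The proof is in Section 4.4.

### 3.2 Initialization

For a form $F$ of degree $k$, define $\operatorname{top}(F)$ by setting $w_0=0$, flattening the tensor into a $D\times D^{k-1}$ matrix, and taking a leading left singular vector. For $g\in\mathbb R^{D+1}$, let $X(g)$ be the map $z\mapsto\Pi(g\cdot z)$ on forms of degree $a$. Below, $\beta>0$ is a small constant and $C_1,C_2$ are large constants.

> **Algorithm 2.** Input: estimates of the moments of $\mu$ up to degree $4t$.
>
> 1. Let $\widehat\Sigma$ be the positive part of the estimated second-moment matrix. Compute $\widehat{\mathcal M}$ by substituting the estimated moments into $P_V\mathcal MP_V$, and compute $\Pi$.
> 2. Form $R=\sum_iX(e_i)^\top X(e_i)$ over an orthonormal basis. Let $Q$ be its spectral projection for $[0,3/\beta^2]$.
> 3. Repeat $D^{C_2}$ times:
>    - Draw a standard Gaussian $g$, take a leading right singular vector $z$ of $X(g)Q$, and set $u=\operatorname{top}(z)$.
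>    - Apply $u\leftarrow\operatorname{top}(\Pi\,\iota(u)^{a+1})$ a total of $D$ times.
>    - Add the normalization of $H^{-1/2}u$ to the output list.

**Theorem 4.** Suppose the event of Theorem 2 holds and every input moment has error at most $D^{-C_1}$. With probability at least $1-Ke^{-D}$, the list contains a vector within $\varepsilon_0$ of $\pm b_j$ for every $j$.

The proof is in Section 4.5.

### 3.3 Exact Recovery

> **Algorithm 3.** Fix a large constant $C_3$.
>
> 1. For each power $\widehat\alpha\in[1/n,1]$ of $1-D^{-C_3}$:
>    - Estimate each moment of $\mu$ by $m_{\rm sph}+(m_{\rm emp}-m_{\rm sph})/\widehat\alpha$, where $m_{\rm emp}$ is the empirical moment and $m_{\rm sph}$ is that of the spherical law.
>    - Run Algorithm 2, and then run Algorithm 1 from every listed vector.
> 2. Among all distinct hyperplanes obtained, output the normals of the $K$ containing the most data points.

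**Theorem 5.** There is $C=C(\delta,\kappa)$ such that the following holds for all $(1+\delta)D\le K\le D^\kappa$ and $1\le\ell\le D-1$. If $\alpha^2n\ge D^C$, then Algorithm 3, given $K$ and $\ell$, outputs exactly $b_1,\dots,b_K$ up to signs and order with probability $1-O(D^{-1/8})$. It uses at most $n(D\log n)^C$ operations.

**Corollary 1 (noise).** Let $P_\Lambda$ project onto $\ker\Omega_\Lambda$. Suppose the observations are $P_\Lambda z+\sigma g$, with $z,g$ independent standard Gaussians and $\sigma\le D^\kappa$ known. Using $D^{O(1)}$ samples and operations, one can compute a list that, with probability $1-O(D^{-1/8})$, contains a vector within $D^{-17\kappa}$ of $\pm b_j$ for every $j$.

Both results are proved in Section 4.6. In the noisy case we do not show how to reduce the list to exactly $K$ vectors.

## 4. Proofs

Besides standard concentration of Gaussian norms and singular values, we use three facts.

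- **Hypercontractivity** (Janson, 1997). A Hilbert-space-valued polynomial $F$ of degree $k$ in Gaussian variables satisfies $\|F\|_{L^s}\le(s-1)^{k/2}\|F\|_{L^2}$ for $s\ge2$. Hence $\|F\|\prec\|F\|_{L^2}$ for fixed $k$.

- **Matrix Gaussian series** (Tropp, 2012). If $d_1\times d_2$ matrices $Y_i$ satisfy $\|\sum Y_iY_i^\top\|\le\sigma^2$ and $\|\sum Y_i^\top Y_i\|\le\sigma^2$, then $\mathbb P(\|\sum g_iY_i\|\ge s)\le(d_1+d_2)e^{-s^2/2\sigma^2}$.

- **Uniform convergence** (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). For a class of functions bounded by $1$ with VC-subgraph dimension $d$, the expected supremum of the difference between empirical and true means is $O(\sqrt{d/n})$.

### 4.1 Proof of Theorem 1

By Lemma 1(i), the inliers contribute nothing to $\mathcal M\iota(u_j)^{a+1}=\mathbb E_\mu\mathcal K_y(u_j,\cdot)$. Hence $\|\widehat{\mathcal M}\iota(u_j)^{a+1}\|\lesssim D^{-61\kappa}$. Dividing by the spectral threshold proves the first claim.

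The matrix $S^{\rm in}=H^{-1/2}\Sigma_j^{\rm in}H^{-1/2}$ has kernel spanned by $u_j$. Its other eigenvalues are at least $c_j/(2D)$, because $\|H\|\le2D$. Given $e\perp u_j$, solve $S^{\rm in}e'=e$ and add a multiple of $u_j$ to arrange $e'^\top Su_j=0$. Since $u_j^\top Su_j\ge1/2$, we have $\|e'\|\lesssim D\|e\|/c_j$.

Let $\tau=(a+1)\iota(u_j)^a\cdot(0,e')$. Pairing a form with $\tau$ differentiates it at $\iota(u_j)$ along $(0,e')$. Both $q$ and this derivative of $q$ vanish there, so $\tau\in V$. Lemma 1(i) gives
$$\widehat{\mathcal M}\tau=p\,P_V\big[(u_j^\top S_pw)^a\langle e,w\rangle\big]+O(D^{-61\kappa}\|e'\|).$$
The bracket equals $\|S_pu_j\|^a\,v_j^a\cdot(0,e)$, and $\|S_pu_j\|\ge1/2$. Applying $\Pi$ and using $\|\Pi\widehat{\mathcal M}\|\le D^{-30\kappa}$, we obtain
$$\|\Pi(v_j^a\cdot(0,e))\|\lesssim D^{-30\kappa}\|e'\|/p\lesssim D^{1-19\kappa}\|e\|=o(\nu)\|e\|.\qquad∎$$

### 4.2 Proof of Theorem 2

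The proof uses four lemmas, established in Appendix A. With $\lambda=\ell/D$, define
$$B=\Big((1-\lambda)I+\frac{\lambda}{K-\ell}\Omega^\top\Omega\Big)^{1/2},\qquad \mathcal G(z)=\mathbb E_\mu\exp\big(\langle z,Bx\rangle-\|z\|^2/2\big).$$
A subscript $k$ on a power series denotes its degree-$k$ part.

**Lemma 3.** For $k\le4t$, $\mathbb E_\Omega\|\mathcal G_k\|^2\lesssim D^{k/3}$.

**Lemma 4.** $\|\Sigma-\Sigma_j^{\rm out}\|_F\prec D^{1/3}$.

**Lemma 5.** Fix a law on the sphere of radius $\sqrt D$ and a symmetric matrix $\Gamma$ with $\operatorname{tr}\Gamma=D$ and $\|\Gamma\|\lesssim1$. Let $T(z)=\mathbb E\exp(\langle z,x\rangle-z^\top\Gamma z/2)$, and suppose $\|T_k\|\le ZL^k$ for $k\le4t$. Let $b$ be a uniform unit vector and let $i+k\le4t$. Then the coefficient of $s^i$ in $T_{i+k}(sb+w)$ is a form in $w$ of norm $\prec ZD^{-i/4}L^k$.

**Lemma 6.** With probability $1-O(1/D)$, $c_j\ge D^{-10\kappa}$ for all $j$.

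**A good event.** Let $B_j$ and $\mathcal G^{(j)}$ be defined in the same way from the $K-1$ rows other than $j$, whose signal law is $\mu_j^{\rm out}$. Lemma 3 applies to them with $\delta/2$ in place of $\delta$.

It is overwhelmingly likely that $B$ and all $B_j$ have spectra in a fixed compact subset of $(0,\infty)$, and that $\|B^2-B_j^2\|_F\lesssim1$. In that case $\|B^{-2}-B_j^{-2}\|_F\lesssim1$ as well.

Since $\mathcal G_2=(B\Sigma B-I)/2$, Markov's inequality gives $\|\Sigma-B^{-2}\|_F\le L^2$ except with probability $O(D^{2/3-4/5})$. Lemmas 3 and 4 and a union bound now show that, with probability $1-O(D^{-1/8})$, every $j$ satisfies $\|\Sigma-\Sigma_j^{\rm out}\|_F\le L^2$ and
$$\|B_j\|,\|B_j^{-1}\|\lesssim1,\qquad\|\Sigma_j^{\rm out}-B_j^{-2}\|_F\le3L^2,\qquad\|\mathcal G_k^{(j)}\|\le D^\kappa L^k\quad(k\le4t).\tag{3}$$
Condition (3) does not involve $b_j$. All uses of $\prec$ below are with respect to $b_j$, conditional on other rows satisfying (3), and we intersect the resulting events with the good event.

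Let $\Gamma=B_j^{-2}+\gamma I$, with $\gamma$ chosen so that $\operatorname{tr}\Gamma=D$. By (3), both $\|\gamma I\|_F$ and $\|\Gamma-\Sigma_j^{\rm out}\|_F$ are at most $3L^2$. In particular $\gamma=o(1)$. The series
$$T(z)=\mathbb E_{\mu_j^{\rm out}}e^{\langle z,x\rangle-z^\top\Gamma z/2}=\mathcal G^{(j)}(B_j^{-1}z)\,e^{-\gamma\|z\|^2/2}$$
therefore satisfies the hypothesis of Lemma 5 with $Z\lesssim D^\kappa$.

The matrix $\Gamma-\Sigma_j^{\rm out}$ is traceless and independent of $b_j$. Hypercontractivity gives
$$\|(\Gamma-\Sigma_j^{\rm out})b_j\|\prec D^{-1/10},\qquad|b_j^\top(\Gamma-\Sigma_j^{\rm out})b_j|\prec D^{-3/5}.\tag{4}$$
By (1) and (4), $b_j^\top Hb_j\gtrsim1$. Thus
$$u_j^\top(I-S)u_j=\frac1{(b_j^\top Hb_j)\log D}=O(1/\log D).$$
This is the first claim, and the second is Lemma 6.

**Bounding $\eta_j$.** For a form $F$ in $w$, define
$$\|F\|_*=\inf\Big\{\sum_mL^{2m}\|F^{(m)}\|:\ F=\sum_m(w^\top Sw)^mF^{(m)}\Big\},$$
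where $F^{(m)}$ is a form of degree $\deg F-2m$. This norm is submultiplicative and at most $\|F\|$. Because $\|S\|\le1$, it satisfies $\|\partial_eF\|_*\lesssim\|e\|\|F\|_*$ in bounded degree. Replacing $w^\top Sw$ by $L^2w_0^2$ changes $F$ by a multiple of $q$, so $\|P_VF\|\le\|F\|_*$ in degree $a+1$.

Call a series in $(s,w)$ *tame* if, for $i+k\le4t$, its coefficient of $s^i$ of degree $k$ in $w$ has $*$-norm $\prec D^{-i/4}L^k$. Products of tame series are tame. So is the exponential of a tame series with no constant term.

Put $\Xi=\Gamma-\widehat\Sigma/(1-p)$ and $z=sb_j/\|H^{1/2}b_j\|+H^{-1/2}w$. Then
$$\mathbb E_{\mu_j^{\rm out}}E(su_j+w)=T(z)\,e^{z^\top\Xi z/2}.$$
By Lemma 5 and $\|H^{-1}\|\le\log D$, the series $D^{-\kappa}T(z)$ is tame.

We next check that $z^\top\Xi z$ is tame. By (1),
$$\Xi b_j=(\Gamma-\Sigma_j^{\rm out})b_j+O(1/D).$$
By (4), the coefficient of $s^2$ is therefore $\prec D^{-1/2}$, and the coefficient of $s$ has norm $\prec D^{-1/10}\le D^{-1/4}L$. The part quadratic in $w$ has matrix
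$$H^{-1/2}(\Gamma-\widehat\Sigma)H^{-1/2}-\frac p{1-p}S,$$
whose $*$-norm is $O(L^2\log D)$. We conclude that
$$\big\|\mathbb E_{\mu_j^{\rm out}}E_{i,k}(u_j,\cdot)\big\|_*\prec D^{\kappa-i/4}L^k .\tag{5}$$

The derivative of $E_{i,k}$ in $u$ along $e$ equals the derivative of $E_{i-1,k+1}$ in $w$ along $e$. The prefactors in Lemma 1(ii) and their $u$-derivatives have $*$-norm $O(L^2)$. Hence (5) gives
$$\eta_j\prec\max_{i\ge t-2}D^\kappa L^2D^{-(i-1)/4}L^{i+3}=D^{\kappa+27/20-t/20}\le D^{-61\kappa-1/2}.$$
The probabilistic inputs, Lemma 5 and (4), do not involve $\widehat\Sigma$. The bound is therefore uniform over admissible $\widehat\Sigma$, and a union bound over $j$ finishes the proof. ∎

### 4.3 Proof of Lemma 2

The first claim holds by construction. For the second, let $W_\Lambda$ be the span of the rows in $\Lambda$, and let $\mathcal F$ be the family of $\ell$-sets with $b\in W_\Lambda$. Then $\mu(b^\perp)=\mathbb P(\Lambda\in\mathcal F)$. We may assume that $\mathcal F$ is nonempty.

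Theorem 1.15 of Brakensiek et al. (2023) states that, for generic rows and any family $\mathcal F$ of sets of size at most $D$,
$$\dim\bigcap_{\Lambda\in\mathcal F}W_\Lambda=\max_{\mathcal F=\mathcal F_1\sqcup\dots\sqcup\mathcal F_s}\Big(\sum_{i=1}^s|A_i|-(s-1)D\Big),\qquad A_i=\bigcap_{\Lambda\in\mathcal F_i}\Lambda .$$
There are finitely many families, so this holds almost surely for all of them. Our intersection contains $b$, so a maximizing partition satisfies
$$\sum_i(D-|A_i|)\le D-1 .$$
Every summand is positive. Thus $s<D$, and at most one $A_i$ has size at most $D/2$.

If $s\ge2$, the inequality forces every $|A_i|\ge2$. If $s=1$, the intersection equals $W_{A_1}$, and $|A_1|\ge2$ because $b$ is not parallel to a row. Each member of $\mathcal F$ contains some $A_i$, and $\mathbb P(A_i\subset\Lambda)\le p^{|A_i|}$. Summing proves the claim. ∎

### 4.4 Proof of Theorem 3

For fixed $x$ of length $\sqrt D$, we have $\mathbb P(|\langle b_j,x\rangle|\le\tau)\le\tau$. With probability $1-O(1/D)$, the conclusion of Lemma 6 and the following four statements hold for all $j$.

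(a) The $\mu_j^{\rm out}$-mass of $\{|\langle b_j,x\rangle|\le2\sqrt D\varepsilon_0\}$ is at most $D^{\kappa+2}\varepsilon_0$. This follows from independence and Markov's inequality.

(b) Every data point that is not an inlier of row $j$ satisfies $|\langle b_j,x\rangle|>2/(nKD^{3/2})$. Such a point is independent of $b_j$, so a union bound applies.

(c) For all unit $b$ and all $\varepsilon>0$, the vector $G$ is within $\varepsilon D^3/\sqrt n$ of its mean given $\Omega$. Indeed, for unit $e$ the functions
$$x\mapsto\mathbf 1\{|\langle b,x\rangle|\le\sqrt D\varepsilon\}\,\langle b,x\rangle\langle e,x\rangle/(D\varepsilon)$$
are bounded by $1$. Their subgraphs are Boolean combinations of boundedly many quadratic inequalities, so their VC-subgraph dimension is $O(D^2)$.

(d) The sampled inliers of row $j$ span $b_j^\perp$. The matrix $n^{-1}\sum_{\rm inliers}x_ix_i^\top$ has mean $\alpha p\Sigma_j^{\rm in}$ and mean squared Frobenius error at most $D^2/n$. By Chebyshev's inequality, the error is below $\alpha pD^{-10\kappa}$.

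Suppose now that $d=b-b_j$ has norm at most $\varepsilon\le\varepsilon_0$. The opposite sign is symmetric. The mean of $G$ has three parts:

- The spherical outliers contribute zero, by reflection in $b^\perp$.
- All inliers lie in the slab, and they contribute $\alpha p(I-bb^\top)\Sigma_j^{\rm in}d$.
- By (a), the other signals contribute at most $\alpha D\varepsilon\cdot D^{\kappa+2}\varepsilon_0$ in norm.

Also, $b^\top\Sigma_j^{\rm in}d=d^\top\Sigma_j^{\rm in}d\le D\varepsilon^2$. Together with (c), these facts give
$$b-\frac G{2\widehat\alpha pD}=b_j+(I-\theta\Sigma_j^{\rm in})d+O(\varepsilon D^{-14\kappa}),\qquad\theta=\frac\alpha{2\widehat\alpha D}\in\Big[\frac1{4D},\frac1D\Big].$$
On $b_j^\perp$, the eigenvalues of $\theta\Sigma_j^{\rm in}$ lie in $[D^{-12\kappa},1]$. The component of the displayed vector along $b_j$ is $1+O(\varepsilon_0)$. Its angle to $b_j$ therefore has tangent at most $(1-D^{-12\kappa}/2)\varepsilon$.

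By induction, $\|b-b_j\|\le\varepsilon$ throughout. By (b), the final slab contains exactly the inliers of row $j$. By (d), they span $b_j^\perp$. ∎

### 4.5 Proof of Theorem 4

As a polynomial in $(x,u,w)$, the kernel has $D^{O(1)}$ coefficients, each of size $D^{O(1)}$. For large $C_1$, the matrix $\widehat\Sigma$ is therefore admissible and $\widehat{\mathcal M}$ has the required accuracy. Theorem 1 applies to both signs of every $u_j$.

Fix $j$ and write $v=v_j$. Since $(I-S)^2\preceq I-S$, Theorem 2 gives $\|v-\iota(u_j)\|=o(1)$. Hence $\|\Pi v^{a+1}\|=1-o(1)$.

**A rough estimate.** The operator $R$ does not depend on the basis. Using a basis that contains $(1,0)$ and $(0,u_j)$, Theorem 1 gives
$$\langle v^a,Rv^a\rangle\le2+D\nu^2\le3 .$$
Thus $\|(I-Q)v^a\|\le\beta$. With $Y(g)=X(g)Q$, it follows that $\|Y(v)v^a\|\ge1-2\beta$.

In any orthonormal basis,
$$\sum_iY(e_i)^\top Y(e_i)=QRQ\preceq3\beta^{-2}I,\qquad\sum_iY(e_i)Y(e_i)^\top\preceq\sum_iX(e_i)X(e_i)^\top=\Pi .$$
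Write $g=g_0v+g^\perp$. By the matrix Gaussian series bound, $\|Y(g^\perp)\|\le C'\sqrt{\log D}$ with probability at least $1/2$, for a constant $C'$. Independently, $g_0\ge C'\sqrt{\log D}/\beta$ with probability at least $D^{-O(1)}$.

When both events occur, $\|Y(g)/g_0-Y(v)\|\le\beta$. The unit singular vector $z$ lies in the range of $Q$, so
$$\|v\cdot z\|\ge\|Y(v)z\|\ge1-4\beta .$$
On the other hand,
$$\|v\cdot z\|^2=\frac{1+\langle z,v\,\partial_vz\rangle}{a+1}\le1-\frac{1-\langle z,v^a\rangle^2}{a+1}.$$
The inequality holds because the symmetric operator $v\,\partial_v$ has eigenvalues $0,\dots,a$, with top eigenspace spanned by $v^a$. Therefore $z$ is within $O(\sqrt\beta)$ of $\pm v^a$, and $\operatorname{top}(z)$ is within $O(\sqrt\beta)$ of $\pm u_j$.

**Refinement.** Suppose $\|u-u_j\|=\epsilon$, and let $e$ be the projection of $u$ onto $u_j^\perp$. The first coordinate of $\iota$ is $1/L$-Lipschitz, so
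$$\iota(u)^{a+1}=\iota(u_j)^{a+1}+(a+1)v^a\cdot(0,e)+o(1)\epsilon+O(\epsilon^2).$$
By Theorem 1, its image under $\Pi$ is within $o(1)\epsilon+O(\epsilon^2+\nu)$ of $\iota(u_j)^{a+1}$. For small $\beta$, each refinement thus replaces $\epsilon$ by at most $\epsilon/2+O(\nu)$, up to sign.

The final error is $O(\nu)$. Applying $H^{-1/2}$ and normalizing gives error $O(D\nu)<\varepsilon_0$. For large $C_2$, all trials fail for row $j$ with probability at most $e^{-D}$. ∎

### 4.6 Proofs for Section 3.3

*Theorem 5.* Some grid value satisfies $|\widehat\alpha/\alpha-1|\le2D^{-C_3}$. The relevant monomials are bounded by $D^{2t}$, and there are $D^{O(1)}$ of them. By Chebyshev's inequality, with probability $1-O(1/D)$ every moment estimate for this $\widehat\alpha$ has error at most
$$D^{O(1)}\big(D^{-C_3}+(\alpha^2n)^{-1/2}\big).$$
This is below $D^{-C_1}$ for large $C_3$ and $C$. Theorems 2–4 then show that every $b_j^\perp$ is among the hyperplanes obtained.

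Hyperplanes form a class of VC dimension $O(D)$. With probability $1-O(1/D)$, the empirical mass of every hyperplane $b^\perp$ is therefore within $D^2/\sqrt n=o(\alpha p)$ of $\alpha\mu(b^\perp)$. By Lemma 2, the mass of each true hyperplane exceeds that of every other hyperplane by at least $\alpha p(1-p-o(1))$. So the $K$ largest counts belong to the true rows.

There are $D^{O(1)}\log n$ grid values, $D^{O(1)}$ candidates per value, and $D^{O(1)}\log n$ gradient steps per candidate. This gives the running time. ∎

*Corollary 1.* Let $\widetilde x$ be an observation and $g'$ a fresh standard Gaussian vector. For a monomial $F$ of degree $k$,
$$\mathbb EF(\widetilde x+\mathrm i\sigma g')=\mathbb EF(P_\Lambda z)=D^{-k/2}\,\mathbb E[\chi_r^k]\;\mathbb E_\mu F .$$
The multiplier is known and is at least $D^{-O(1)}$. The random variable on the left has variance $D^{O(1)}$. Averaging its real part supplies the input of Theorem 4. ∎

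## 5. Conclusions

A random overcomplete analysis operator can be learned exactly in polynomial time at every cosparsity level, with a number of outliers quadratic in the number of signals. The proof uses the cancellation principle of DPCP twice: the kernel (2) cancels the signals that belong only to other rows, and the tangential gradient cancels the spherical outliers. Practical exponents, pruning under noise, and operators with linear dependencies among few rows are not addressed here.

## Appendix A. Proofs of the Probabilistic Lemmas

### A.1 Proof of Lemma 3

**The law of two signals.** Draw two signals independently given $\Omega$. Let $\hat x,\hat x'$ be their unit directions and $\Lambda,\Lambda'$ their index sets. Put
$$s=|\Lambda\cap\Lambda'|,\qquad m=K-\ell,\qquad \rho=\langle\hat x,\hat x'\rangle,\qquad \bar\rho=\sqrt{1-\rho^2}.$$

Condition on the two sets and on their common rows, whose kernel $U$ has dimension $D-s$. Let $A$ and $A'$ be the restrictions to $U$ of the rows in $\Lambda\setminus\Lambda'$ and $\Lambda'\setminus\Lambda$. The pairs $(A,\hat x)$ and $(A',\hat x')$ are independent, and each has a law invariant under the orthogonal group of $U$. In particular, $\hat x$ and $\hat x'$ are independent uniform unit vectors of $U$.

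Since $A\hat x=0$ and $A'\hat x'=0$, invariance also gives
$$\|A'\hat x\|^2=\bar\rho^2\zeta,\qquad\|A\hat x'\|^2=\bar\rho^2\zeta',$$
with $\rho,\zeta,\zeta'$ independent. Indeed, $\zeta'=\|Ae\|^2$ for a unit vector $e\perp\hat x$ in $U$, and its conditional law is the same for every orthonormal pair $(\hat x,e)$. Marginally, both $\bar\rho^2\zeta$ and $\bar\rho^2\zeta'$ have law $\chi^2_{\ell-s}$.

The remaining $k_0=K-2\ell+s$ rows are independent of all these variables. Given $s$, we can therefore write $\rho=g_1/\sqrt{g_1^2+\chi_0}$ and
$$\begin{aligned}
\langle B\hat x,B\hat x'\rangle&=(1-\lambda)\rho+\tfrac\lambda m\big(\rho\chi_1+\bar\rho\sqrt{\chi_1}\,g_2\big),\\
\|B\hat x\|^2&=1-\lambda+\tfrac\lambda m\big(\chi_1+\bar\rho^2\zeta\big),\\
\|B\hat x'\|^2&=1-\lambda+\tfrac\lambda m\big((\rho\sqrt{\chi_1}+\bar\rho g_2)^2+\bar\rho^2(\chi_2+\zeta')\big).
\end{aligned}\tag{6}$$
Here $g_1,g_2$ are standard Gaussians, and $\chi_0,\chi_1,\chi_2$ are chi-squared with $D-s-1$, $k_0$ and $k_0-1$ degrees of freedom. These five variables and $\zeta,\zeta'$ are mutually independent.

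By hypergeometric and chi-squared concentration, it is overwhelmingly likely that $|s-p\ell|\le D^{0.6}$ and that
$$\Big(\frac{\chi_0}D,\frac{\chi_1}m,\frac{\chi_2}m,\frac\zeta m,\frac{\zeta'}m\Big)\quad\text{is within }D^{-1/3}\text{ of}\quad(1-p\lambda,\ 1-p,\ 1-p,\ p,\ p).$$
We use (6) only on this event, which does not involve $(g_1,g_2)$. The quantity averaged below has second moment $D^{O(1)}$, so by Cauchy–Schwarz the complement contributes negligibly.

Condition on $s,\chi_0,\chi_1,\chi_2,\zeta,\zeta'$ in this event, and put $\xi=(g_1,g_2)/\sqrt D$. Write $\Phi(\xi)$ for the first line of (6) and $\Psi(\xi)$ for the average of the other two. These functions are smooth, and their derivatives of bounded order are $O((1+\|\xi\|)^2)$. Direct computation gives
$$\Phi(0)=0,\qquad\nabla\Phi(0)=\big(\sqrt{1-p\lambda},\sqrt{p\lambda}\big)+O(D^{-1/3}),\qquad\Psi(0)=1+O(D^{-1/3}).\tag{7}$$
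The leading gradient is a unit vector, which is the reason for the choice of $B$. Let $g=\sqrt{1-p\lambda}\,g_1+\sqrt{p\lambda}\,g_2$, and let $\partial$ denote differentiation in $(g_1,g_2)$ along this unit vector.

**Mehler's formula.** The Hermite tensors on $\mathbb R^D$ satisfy
$$\sum_k\frac{\sigma^k}{k!}\langle \mathrm{He}_k(z),\mathrm{He}_k(z')\rangle=(1-\sigma^2)^{-D/2}\exp\frac{2\sigma\langle z,z'\rangle-\sigma^2(\|z\|^2+\|z'\|^2)}{2(1-\sigma^2)} .$$
Take $z=Bx$, $z'=Bx'$ and $\sigma=\tau/\sqrt D$. The expected coefficient of $\tau^k$ on the left is $k!\,D^{-k/2}\,\mathbb E\|\mathcal G_k\|^2$. The right side equals
$$e^{\tau g-\tau^2/2}\exp\Big(\sum_{i\ge1}R_i\tau^i\Big),$$
where $R_1=\sqrt D\,\Phi-g$, $R_2=1-\Psi$ and, for $i\ge1$,
$$R_{2i+1}=D^{1/2-i}\,\Phi,\qquad R_{2i+2}=D^{-i}\Big(\frac1{2i+2}-\Psi\Big).$$

Each application of $\partial$ to $\Phi$ or $\Psi$ produces a factor $D^{-1/2}$. By (7) and Taylor's theorem, the following bounds hold up to a fixed polynomial in $|g_1|+|g_2|$:

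- $R_1$, $\partial R_1$ and $R_2$ are at most $D^{-1/3}$.
- $\partial^lR_1$ is at most $D^{-(l-1)/2}$ for $l\ge2$, and $\partial^lR_2$ is at most $D^{-l/2}$ for $l\ge1$.
- For $i\ge1$, $\partial^lR_{2i+1}$ is at most $D^{-i-\max(l-1,0)/2}$, and $\partial^lR_{2i+2}$ is at most $D^{-i-l/2}$.

In every case, $|\partial^lR_i|$ is at most $D^{-(i+l)/6}$ times such a polynomial.

The coefficient of $\tau^k$ is a bounded linear combination of terms $\mathrm{He}_l(g)R_{i_1}\cdots R_{i_h}$ with $l+i_1+\dots+i_h=k$. Gaussian integration by parts gives
$$\big|\mathbb E\,\mathrm{He}_l(g)R_{i_1}\cdots R_{i_h}\big|=\big|\mathbb E\,\partial^l(R_{i_1}\cdots R_{i_h})\big|\lesssim D^{-k/6}.$$
Hence $\mathbb E\|\mathcal G_k\|^2\lesssim D^{k/2-k/6}=D^{k/3}$. ∎

### A.2 Proof of Lemma 4

For $J\subset[K]$ of size one or two, let $P$ project onto the kernel of a uniform set of $\ell-1$ rows outside $J$. It has rank $r+1$. Define
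$$\psi_P(\omega)=\frac{P\omega\omega^\top P}{\|P\omega\|^2}-\frac P{r+1},\qquad F_J(\omega)=\frac Dr\,\mathbb E_P\,\psi_P(\omega).$$
Adding a row $\omega$ changes $P$ into $\frac r{r+1}P-\psi_P(\omega)$. Consequently,
$$\Sigma_j^{\rm out}-\Sigma_j^{\rm in}=F_{\{j\}}(\omega_j)-\frac1{K-1}\sum_{i\ne j}F_{\{i,j\}}(\omega_i).$$
It suffices to prove $\|F_J(\omega)\|_F\prec D^{1/3}$ for a Gaussian $\omega$ independent of the rows outside $J$. Since $\|\psi_P\|_F\le1$, this is immediate when $r\ge D^{2/3}$.

Suppose $r<D^{2/3}$, and draw $P,P'$ independently given the rows. Conditional on their index sets and common rows, their ranges are independent uniform subspaces of the common kernel. It is overwhelmingly likely that this kernel has dimension $\gtrsim D$. Representing one range as the column span of a Gaussian matrix gives
$$\theta:=\|PP'\|\prec\sqrt{r/D}.$$
Since $\theta\le1$, we also have $\mathbb E_{P,P'}\theta^k\prec(r/D)^{k/2}$ for each fixed $k$.

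Expand $\psi_P$ in Hermite polynomials of $\omega$. Its degree-$k$ coefficient is a tensor in $(\operatorname{range}P)^{\otimes(k+2)}$. The degree-$k$ components of $\psi_P$ and $\psi_{P'}$ therefore have correlation at most $\theta^{k+2}$. Degrees zero and one vanish, because $\psi_P$ is even and has mean zero. Writing $F_J^{>k}$ for the part of degree above $k$, we obtain
$$\mathbb E_\omega\|F_J\|_F^2\le(D/r)^2\,\mathbb E_{P,P'}\theta^4\prec1,\qquad\mathbb E_\omega\|F_J^{>k}\|_F^2\prec D^{2-k/6}.$$
Apply hypercontractivity to $F_J-F_J^{>k}$ and Markov's inequality to $F_J^{>k}$. As $k$ is arbitrary, $\|F_J(\omega)\|_F\prec1$. ∎

### A.3 Proof of Lemma 5

Since $\|x\|^2=\operatorname{tr}\Gamma$, differentiation gives
$$\Delta T=\mathcal LT,\qquad\mathcal L=-2z^\top\Gamma\nabla-z^\top\Gamma^2z .$$
Write $\Delta_A=\sum_{i,k}A_{ik}\partial_i\partial_k$. The iterated commutators are
$$\mathcal L'=[\Delta,\mathcal L]=-4\Delta_\Gamma-4z^\top\Gamma^2\nabla-2\operatorname{tr}\Gamma^2,\qquad\mathcal L''=[\Delta,\mathcal L']=-8\Delta_{\Gamma^2},$$
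and the next one is zero. Hence
$$\Delta^{m+1}T=\mathcal L\Delta^mT+m\,\mathcal L'\Delta^{m-1}T+\tbinom m2\mathcal L''\Delta^{m-2}T .$$

Let $N(m,k)=\|\Delta^mT_{k+2m}\|$, taken to be zero when an argument is negative. On forms of bounded degree, $z^\top A\nabla$ has norm $O(\|A\|)$, while $\Delta_A$ and multiplication by $z^\top Az$ have norm $O(\|A\|_F)$. Therefore
$$\begin{aligned}N(m+1,k)\lesssim{}& N(m,k)+D\,N(m-1,k)\\&+\sqrt D\,\big[N(m,k-2)+N(m-1,k+2)+N(m-2,k+2)\big].\end{aligned}$$
Since $L^2\le\sqrt D$, induction on $m$ gives $N(m,k)\lesssim ZD^{m/2}L^k$ whenever $k+2m\le4t$.

Write $b=\omega/\|\omega\|$ with $\omega$ Gaussian. The coefficient of $s^i$ in $T_{i+k}(s\omega+w)$ is $(\omega\cdot\nabla)^iT_{i+k}(w)/i!$. Its Hermite components are constant multiples of the contractions of $\Delta^mT_{i+k}$ with $\mathrm{He}_{i-2m}(\omega)$, for $m\le i/2$. Its $L^2$ norm is thus at most a constant times
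$$\sum_{m\le i/2}N(m,i+k-2m)\lesssim Z\max_{m\le i/2}D^{m/2}L^{i+k-2m}\le ZD^{i/4}L^k .$$
Hypercontractivity and the overwhelmingly likely bound $\|\omega\|^2\ge D/2$ finish the proof. ∎

### A.4 Proof of Lemma 6

Choose a uniform $D$-subset $U\ni j$ of $[K]$, then a uniform $i\in U\setminus\{j\}$, and then a uniform $\ell$-subset $\Lambda\ni j$ of $U\setminus\{i\}$. This $\Lambda$ is uniform among the $\ell$-sets containing $j$.

Let $x_{U,i}$ be a unit vector orthogonal to the rows in $U\setminus\{i\}$. It lies in $\ker\Omega_\Lambda$, so
$$\Sigma_j^{\rm in}=\frac Dr\,\mathbb EP_\Lambda\succeq\frac1D\,\mathbb E_U\sum_{i\in U\setminus\{j\}}x_{U,i}x_{U,i}^\top .$$
Each $d_i=|\langle\omega_i,x_{U,i}\rangle|$ is the absolute value of a standard Gaussian. Call $U$ *good* if all $d_i\ge D^{-\kappa-2}$. A fixed $U$ fails to be good with probability at most $D^{-\kappa-1}$. By Markov's inequality and a union bound, with probability $1-O(1/D)$ at least half of the sets $U\ni j$ are good, for every $j$. We may also assume $\|\omega_i\|^2\le2D$ for all $i$.

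Expand a unit vector $e\perp b_j$ as $\sum_{i\in U}\gamma_i\omega_i$. Then $1=\sum_{i\ne j}\gamma_i\langle\omega_i,e\rangle$, so $\sum_{i\ne j}\gamma_i^2\ge1/(2D^2)$. Since $|\langle x_{U,i},e\rangle|=|\gamma_i|d_i$, we conclude that
$$e^\top\Sigma_j^{\rm in}e\ge D^{-2\kappa-7}/4\ge D^{-10\kappa}.\qquad∎$$
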